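# A Short Proof of the Generalization Bound for Reweighted Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted mixup counters subpopulation shift by placing importance weights on mixed samples. Its main guarantee, due to Han et al., bounds the weighted generalization error of generalized linear models by an intrinsic dimension of the data. Existing proofs of such bounds combine bounded-difference concentration, symmetrization, contraction and a separate calculation for each of two ellipsoids. We give a shorter, self-contained proof. One inequality about a single sample, iterated along the training set, replaces the three probabilistic tools, and a product of two Cauchy–Schwarz inequalities replaces the ellipsoids. The resulting bound is uniform over the hypothesis set, has explicit constants, needs only second moments of the inputs, and implies the original bound.

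## 1 Introduction

Under subpopulation shift, the groups that make up a population appear in different proportions during training and testing. Han et al. [1] address this problem by combining importance weights with mixup [2] or CutMix [3]. Their main theorem [1, Theorem 5.1] bounds the weighted generalization error on a set $\mathcal W_\gamma$ of parameters whose mixup regularizer is small.

The proofs we know of this theorem and its predecessors [4]–[6] follow one plan. They estimate the Rademacher complexity of the linear class and then invoke the theory of Bartlett and Mendelson [7]. For general mixing masks, the estimate covers $\mathcal W_\gamma$ by two ellipsoids and whitens the data separately for each.

However, much of the work sits inside the invoked theory. It requires McDiarmid's inequality [8], a symmetrization with a ghost sample, and the contraction principle [9], [10]. It also requires a bounded loss, which the theorem does not assume.

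We instead compare one centered loss directly with one random linear function, and repeat this comparison $n$ times. Our contributions are as follows.

1. We reduce the probabilistic part of the proof to a one-sample inequality, proved in two displays.
2. We treat the constraint defining $\mathcal W_\gamma$ without splitting it. This also improves the sum in the original bound to a geometric mean.
3. We obtain the theorem with explicit constants and no boundedness assumption. No result from learning theory or concentration of measure is quoted in the proof.

## 2 Related Work

### 2.1 Generalization bounds for mixup

Zhang et al. [4] proved a rank-dependent bound for vanilla mixup, adapting a retentiveness condition from the analysis of dropout [11]. Han et al. [6] introduced importance weights. Park et al. [5] treated general masks, and [1] follows their two-ellipsoid argument. These are the closest earlier proofs. We keep the hypothesis set of [1], and like these works we use retentiveness to bound a product of two quadratic forms.

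### 2.2 Uniform deviation inequalities

**Comparison arguments.** Our one-sample comparison merges the renaming of independent copies, familiar from stability analysis [12], with the two-point argument used to prove contraction [9], [10]. The potential that we iterate contains past losses and randomly signed future terms. It is modeled on the relaxations of Rakhlin, Shamir and Sridharan [13].

**Nonnegative losses.** Maurer [14] showed that second moments give sub-Gaussian lower tails for sums of nonnegative variables, and we use his scalar estimate. Eshima, Esposito and Paudice [15] recently obtained a uniform risk bound of this kind through a tensorization inequality for relative entropy. Our Proposition 4.2 also follows from their Corollary 3.14 and contraction. Its statement is therefore not new, and our contribution there is the direct proof.

## 3 Preliminary

A sample $z$ consists of an input $x\in\mathbb R^d$, a label $y\in\mathbb R$ and a group $g\in\{1,\dots,G\}$. Group $g$ has proportion $k_g$, finite second-moment matrix $\Sigma_X^g$ and fixed weight $w_g>0$. We write $w$ for the weight of $z$, and $\bar w=\max_g w_g$. Given independent copies $z_1,\dots,z_n$ of $z$ and a loss $\ell$, the weighted generalization error is

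$$
\operatorname{GError}(\theta)=\mathbb E[w\,\ell(\theta,x,y)]-\frac1n\sum_{i=1}^n w_i\,\ell(\theta,x_i,y_i),
$$

where $w_i$ is the weight of $z_i$. As in [1, Sec. 3], the loss is nonnegative.

Throughout, $\varepsilon,\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs, independent of the data, and $\delta\in(0,1)$. The pseudoinverse of a matrix $C$ is $C^\dagger$.

## 4 Method

This section contains the whole probabilistic argument. Let $T\subseteq\mathbb R^d$ be nonempty, let $v(z)\in\mathbb R^d$ be integrable, and let $\sigma>0$. Consider measurable functions $f_\theta$ such that, for all $\theta,\eta\in T$,

$$
f_\theta\ge0,\qquad \mathbb E f_\theta(z)^2\le\sigma^2,\qquad |f_\theta(z)-f_\eta(z)|\le|(\theta-\eta)^\top v(z)|. \tag{1}
$$

Write $m_\theta=\mathbb E f_\theta(z)$.

### 4.1 Exchanging one sample

Inside a maximum, the centered loss $m_\theta-f_\theta(z)$ can be exchanged for the linear function $2\varepsilon\theta^\top v(z)$ at a sub-Gaussian cost.

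**Proposition 4.1.** *Let $T$ be finite and let $U:T\to\mathbb R$ be arbitrary. Put*

$$
H=\max_{\theta\in T}\{U(\theta)+m_\theta-f_\theta(z)\},\qquad
h=\mathbb E\max_{\theta\in T}\{U(\theta)+2\varepsilon\theta^\top v(z)\}.
$$

*Then $\mathbb E e^{t(H-h)}\le e^{t^2\sigma^2/2}$ for all $t\ge0$.*

*Proof.* Let $\alpha=\alpha(z)$ attain the maximum in $H$, with ties broken by a fixed order. Let $\beta$ have the law of $\alpha$ and be independent of $z$. Then $\mathbb EU(\alpha)=\mathbb EU(\beta)$ and $\mathbb Em_\alpha=\mathbb Em_\beta=\mathbb Ef_\beta(z)$, so

$$
\begin{aligned}
\mathbb EH&=\mathbb E\Big[\tfrac12\big(U(\alpha)+U(\beta)\big)+f_\beta(z)-f_\alpha(z)\Big]\\
&\le\mathbb E\Big[\tfrac12\big(U(\alpha)+U(\beta)\big)+|(\alpha-\beta)^\top v(z)|\Big]\le h .
\end{aligned}\tag{2}
$$

For the last step, fix $z$ and $\beta$. Evaluate the maximum defining $h$ at $\alpha$ for one value of $\varepsilon$ and at $\beta$ for the other, choosing the better of the two assignments.

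Now let $\theta_0$ maximize $U(\theta)+m_\theta$, and put $\Delta=U(\theta_0)+m_{\theta_0}-H$. Then $0\le\Delta\le f_{\theta_0}(z)$, and (2) gives $H-h\le\mathbb E\Delta-\Delta$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$
\mathbb Ee^{t(H-h)}\le e^{t\mathbb E\Delta}\big(1-t\,\mathbb E\Delta+t^2\sigma^2/2\big)\le e^{t^2\sigma^2/2}.\qquad\square
$$

### 4.2 Exchanging all samples

**Proposition 4.2.** *Let $S=\sum_{i=1}^n\varepsilon_iv(z_i)$. With probability at least $1-\delta$,*

$$
\sup_{\theta\in T}\sum_{i=1}^n\big(m_\theta-f_\theta(z_i)\big)\le2\,\mathbb E\sup_{\theta\in T}\theta^\top S+\sigma\sqrt{2n\log(1/\delta)}. \tag{3}
$$

*Proof.* First let $T$ be finite. Write $\mathbb E_k$ for expectation given $z_1,\dots,z_k$, and define

$$
H_k=\max_{\theta\in T}\Big\{\sum_{i\le k}\big(m_\theta-f_\theta(z_i)\big)+2\sum_{i>k}\varepsilon_i\theta^\top v(z_i)\Big\},\qquad V_k=\mathbb E_kH_k .
$$

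Then $V_n$ is the left side of (3), and $V_0$ is the first term on the right.

Let $h_k$ be the average of $H_{k-1}$ over $(z_k,\varepsilon_k)$ alone, so that $V_k-V_{k-1}=\mathbb E_k(H_k-h_k)$. When all other samples and signs are fixed, $(H_k,h_k)$ is the pair $(H,h)$ of Proposition 4.1, with $U$ the sum of the terms $i\ne k$. Jensen's inequality therefore gives

$$
\mathbb E_{k-1}e^{t(V_k-V_{k-1})}\le\mathbb E_{k-1}e^{t(H_k-h_k)}\le e^{t^2\sigma^2/2}.
$$

Hence $\mathbb Ee^{t(V_n-V_0)}\le e^{nt^2\sigma^2/2}$. For $s>0$, Markov's inequality with $t=s/(n\sigma^2)$ yields $\mathbb P(V_n-V_0>s)\le e^{-s^2/(2n\sigma^2)}$, which is (3).

For general $T$, take increasing finite subsets with dense union. The events that the maximum over these subsets exceeds the right side of (3) have probability at most $\delta$. They increase to the event that (3) fails, because (1) makes the sum continuous in $\theta$. $\square$

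## 5 Theory

We now apply Proposition 4.2 to reweighted mixup, in the setting of [1].

**Basic settings.** For $\theta\in\mathbb R^d$, the loss is $\ell(\theta,x,y)=A(\theta^\top x)-y\theta^\top x$, where $A(t)=\log\int e^{tu}\mu(du)$ is a log-partition function. The mixing mask $M\in[0,1]^d$ has mean $\bar\lambda\mathbf 1$ with $\bar\lambda<1$, as in [1, Appendix B]. Masks act coordinatewise, so with $D=\operatorname{diag}(\mathbf 1-M)$ the matrices $\Sigma_X$ and $\Sigma_X^{(M)}$ of [1] are

$$
\Sigma=\sum_gk_gw_g\Sigma_X^g=\mathbb E[wxx^\top],\qquad \Sigma_M=\mathbb E[D\Sigma D].
$$

Put

$$
r=\operatorname{rank}\Sigma,\qquad \tau=\operatorname{tr}(\Sigma_M^\dagger\Sigma),\qquad a(\theta)=\mathbb EA''(\theta^\top x).
$$

The set $\mathcal W_\gamma$ consists of the parameters whose regularizer is at most $\gamma>0$. That regularizer is $a(\theta)\,\theta^\top\Sigma_M\theta$ plus a nonnegative term involving $\operatorname{Var}(M)$. We use only the consequence

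$$
a(\theta)\,\theta^\top\Sigma_M\theta\le\gamma\qquad(\theta\in\mathcal W_\gamma). \tag{4}
$$

**Theorem 5.1.** *Let $A$ be $L_A$-Lipschitz with $L_A>0$, and let Assumption 5.1 below hold. Set*

$$
L=\bar w^{3/4}L_A^{1/2},\qquad B=2\bar w\big(A(0)+2L_A^3/\sqrt\rho\big).
$$

*With probability at least $1-\delta$, simultaneously for all $\theta\in\mathcal W_\gamma$,*

$$
\operatorname{GError}(\theta)\le\frac{4LL_A}{\sqrt n}\Big(\frac\gamma\rho\Big)^{1/4}(r\tau)^{1/4}+B\sqrt{\frac{\log(1/\delta)}{2n}}, \tag{5}
$$

*and consequently*

$$
\operatorname{GError}(\theta)\le\frac{2LL_A}{\sqrt n}\Big(\frac\gamma\rho\Big)^{1/4}\big(\sqrt\tau+r\big)+B\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{6}
$$

Inequality (6) is Theorem 5.1 of [1], in its uniform form. The constants depend only on $\bar w$, $L_A$, $A(0)$ and $\rho$.

The proof, given in Appendix B, has three steps: (i) bound the labels and $A''$ using the Lipschitz hypothesis; (ii) estimate the linear term in (3), which is Lemma 5.2; (iii) substitute into Proposition 4.2. It uses the retentiveness assumption of [1], which we need only on $\mathcal W_\gamma$.

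**Assumption 5.1** ($\rho$-retentive). *For some $\rho\in(0,1/2]$, every $\theta\in\mathcal W_\gamma$ satisfies $a(\theta)^2\ge\rho\,\mathbb E(\theta^\top x)^2$.*

**Lemma 5.2.** *Under the hypotheses of Theorem 5.1, the vector $S=2L_A\sum_i\varepsilon_iw_ix_i$ satisfies*

$$
\mathbb E\sup_{\theta\in\mathcal W_\gamma}\theta^\top S\le2LL_A\sqrt n\,(\gamma r\tau/\rho)^{1/4}.
$$

Table 1 shows what has been simplified. We do not count the two Taylor-expansion lemmas of [1] as a saving. They motivate the choice of $\mathcal W_\gamma$, and whether a trained model lies in that set is not part of the theorem.

**Table 1.** The two proofs compared.

| Task | Route of [1], [5], with cited tools unfolded | This paper |
|---|---|---|
| Remove the population mean | Symmetrization with a ghost sample | Display (2) |
| Remove the nonlinearity | Contraction, by induction over the samples | The same display |
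| Obtain the tail | Hoeffding's lemma and a second induction, for bounded losses | $e^{-u}\le1-u+u^2/2$ and the only induction |
| Handle the constraint | Two ellipsoids, each whitened and estimated | One product inequality, (9) |

## 6 Conclusion

The generalization bound for reweighted mixup follows from a one-sample exchange and a product of two Cauchy–Schwarz inequalities. The argument covers vanilla mixup and CutMix together and accounts explicitly for the importance weights. It also replaces $\sqrt\tau+r$ by the quantity $2(r\tau)^{1/4}$, which is never larger.

## Appendix A: More details about the hypotheses

These remarks concern other readings of the setting. The proof in Appendix B does not depend on them.

**Retentiveness.** The wording in [1] can be read as imposing Assumption 5.1 on every nonzero vector. That version implies ours, but it forces $x=0$ almost surely, because $a$ is bounded by (7) below. We do not exploit this degeneracy. With no retentiveness assumption at all, our proof gives (5) on the set of all $\theta$ satisfying the inequalities in (4) and Assumption 5.1. This set contains a neighborhood of the origin whenever $A''(0)>0$.

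**Bounded domains.** In [4], the parameters, inputs and labels are bounded. Under that convention, $A$ may be any convex Lipschitz $C^2$ function, and the loss may be negative. Add a constant to $w\ell$ to make it nonnegative, which leaves $\operatorname{GError}$ unchanged, and let $\sigma$ bound the result. Take $v=(L_A+\sup|y|)wx$, and replace the bound $a\le L_A^2$ by $a\le K$, where $K>0$ bounds $A''$ on the possible values of $\theta^\top x$. The same proof gives (5) and (6) with $L=\frac12(1+\sup|y|/L_A)\bar w^{3/4}K^{1/4}$ and $B=2\sigma$.

**Other masks.** The condition on $\mathbb EM$ serves only to show that $\operatorname{range}\Sigma\subseteq\operatorname{range}\Sigma_M$. Inequality (6) holds even without this inclusion if $L$ may depend on $\gamma$ and $\rho$. Indeed, Assumption 5.1 and (7) give $\theta^\top\Sigma\theta\le\bar wL_A^4/\rho$. Cauchy–Schwarz for $\Sigma$ alone then gives $\mathbb E\sup_\theta\theta^\top S\le2\bar wL_A^3\sqrt{nr/\rho}$, so $L=2\bar wL_A^2(\gamma\rho)^{-1/4}$ suffices.

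## Appendix B: Proof

The Lipschitz hypothesis has two consequences:

$$
|y|\le L_A\ \text{ whenever }x\ne0,\qquad 0\le A''\le L_A^2. \tag{7}
$$

For the first, $\ell\ge0$ gives $yt\le A(0)+L_A|t|$ for every real $t$. For the second, $\int e^{tu}\mu(du)\le e^{A(0)+L_A|t|}$ forces $\mu$ to be supported on $[-L_A,L_A]$, as one sees by letting $t\to\pm\infty$. The claim follows because $A''(t)$ is the variance of the probability measure $e^{tu-A(t)}\mu(du)$.

*Proof of Lemma 5.2.* For $\theta\in\mathcal W_\gamma$, Assumption 5.1 gives $\theta^\top\Sigma\theta\le\bar w\,a(\theta)^2/\rho$. By (4) and (7),

$$
(\theta^\top\Sigma\theta)(\theta^\top\Sigma_M\theta)\le\bar w\,a(\theta)\gamma/\rho\le\bar wL_A^2\gamma/\rho. \tag{8}
$$

Independence of the signs gives $\mathbb ESS^\top\preceq4nL_A^2\bar w\,\Sigma$. Jensen's inequality gives $\Sigma_M\succeq(\mathbb ED)\Sigma(\mathbb ED)=(1-\bar\lambda)^2\Sigma$. Thus $S$ lies almost surely in the ranges of both $\Sigma$ and $\Sigma_M$, and Cauchy–Schwarz gives $(\theta^\top S)^2\le(\theta^\top C\theta)(S^\top C^\dagger S)$ for $C=\Sigma$ and for $C=\Sigma_M$. Multiplying these two inequalities and using (8),

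$$
(\theta^\top S)^4\le\frac{\bar wL_A^2\gamma}{\rho}\,(S^\top\Sigma^\dagger S)(S^\top\Sigma_M^\dagger S). \tag{9}
$$

The last two factors have means at most $4nL_A^2\bar w\,r$ and $4nL_A^2\bar w\,\tau$. The lemma now follows from Hölder's inequality in the form $\mathbb E[(XY)^{1/4}]\le(\mathbb EX\,\mathbb EY)^{1/4}$ for $X,Y\ge0$. $\square$

*Proof of Theorem 5.1.* Take $T=\mathcal W_\gamma$, $f_\theta(z)=w\ell(\theta,x,y)$ and $v(z)=2L_Awx$. The Lipschitz condition in (1) follows from (7). Moreover,

$$
0\le f_\theta(z)\le\bar w\big(A(0)+2L_A|\theta^\top x|\big),\qquad \mathbb E(\theta^\top x)^2\le a(\theta)^2/\rho\le L_A^4/\rho,
$$

so (1) holds with $\sigma=B/2$. Substituting Lemma 5.2 into Proposition 4.2 and dividing by $n$ gives (5). Finally, $2(r\tau)^{1/4}\le\sqrt\tau+\sqrt r\le\sqrt\tau+r$, since $r$ is a nonnegative integer. This gives (6). $\square$
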